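# WHEN DOES VALUE ITERATION FIND THE GREATEST RECURSIVE VALUE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value iteration in dynamic programs with bounded returns and a Thompson aggregator. Neither convexity nor interiority is imposed, so the Bellman operator may have many fixed points. If the certainty equivalent is upper semicontinuous and has bounded relative risk aversion, the iterates nevertheless converge pointwise to the greatest fixed point, from every upper semicontinuous guess whose infimum is not a stationary utility value of zero consumption. For continuous, homogeneous, state-independent certainty equivalents on finitely many shocks, the bound on risk aversion is also necessary: without it, there is a convex program in which value iteration fails to converge from every small positive constant.

JEL classification: C61; C63; D81

Keywords: Recursive Utility; Value Iteration; Greatest Fixed Point; First-Order Risk Aversion

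## 1. Introduction

When consumption can approach zero, a Bellman equation with recursive utility may have several bounded solutions. Bloise and Vailakis [6] offer two remedies for monotone concave (Thompson) aggregators. If the program is convex and an interior plan is feasible, the solution is unique in a natural order interval, and value iteration converges from every guess in that interval. Otherwise, one can add a constant $\epsilon>0$ to the aggregator, solve the perturbed equation and let $\epsilon$ vanish. This yields the greatest solution.

We ask whether it is enough to perturb *once*. Suppose that $\epsilon$ is added only to the initial guess, and that the original operator is iterated from then on. Does the orbit find the greatest solution? A guess above all solutions does so by monotonicity. A small positive guess lies below the greatest solution at some states and above it at others, so its orbit need not be monotone, and it could be attracted by another solution. In economic terms, the question is whether long finite-horizon programs forget their terminal utility even though the infinite-horizon equation is indeterminate.

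The answer depends on the attitude to risk. We say that a certainty equivalent has *bounded relative risk aversion* if, around every prospect, proportional losses hurt no more than they would hurt an expected utility maximizer with some fixed coefficient of relative risk aversion and suitable beliefs. Kreps–Porteus [15] certainty equivalents have this property when relative risk aversion is weakly increasing and bounded below. This includes those of Epstein and Zin [8].

Under this condition and standard semicontinuity, value iteration converges to the greatest solution from every guess whose infimum does not solve $v=W(0,v)$, where $W$ is the aggregator. No convexity or interiority is needed. When the infimum exceeds all solutions of that scalar equation, the proportional shortfalls of the iterates are even summable, with a bound that is uniform over states and over technologies with a common bound on returns.

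The condition cannot be dropped. With an additive aggregator and maxmin beliefs, orbits can approach a cycle of period two. More importantly, the condition is exact for continuous, homogeneous, state-independent certainty equivalents on finitely many shocks. Every such certainty equivalent that violates it produces non-convergent orbits in one fixed convex program. This covers disappointment aversion, multiple priors, and some differentiable specifications as well.

The two directions rest on one idea. A small terminal value understates utility only at histories where the agent is well off at the terminal date. Being well off requires a fair chance of substantial consumption soon afterwards, and substantial consumption dampens all later errors. Hence different horizons create errors on essentially different events. With bounded risk aversion, one system of probabilities weighs all these events, so only a few of them can matter. With unbounded risk aversion, a sequence of small lotteries can imitate the worst-case criterion. Infinitely many disjoint events then each receive almost full weight.

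Section 2 contains two examples, and section 3 describes the program. Section 4 establishes convergence and derives a uniqueness criterion for non-convex programs. Section 5 gives the converse. Section 6 compares the results with earlier work. Proofs are in the appendix.

## 2. Multiple limits

In this section there is no choice and the aggregator is $W(c,v)=c+\beta v$, with $\beta$ in $(0,1)$. The operator is
$$(Tv)(z)=c(z)+\beta\,(M^*v)(z),$$
where $z$ is the shock and $M^*$ is the certainty equivalent. A harmonic mean is zero when one of its arguments is zero. Both examples satisfy all hypotheses of Bloise and Vailakis [6] except interiority.

**Example 1** (Two fixed points)**.** State $1$ is absorbing, with consumption $1-\beta$. In state $0$ consumption is zero, and the state persists with probability $p$ in $(0,\beta)$. Let $M^*$ be the harmonic mean, so that relative risk aversion equals two. A fixed point has $v(1)=1$ and
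$$v(0)=\frac{\beta v(0)}{p+(1-p)v(0)}.$$
Thus $v(0)$ is either $0$ or $(\beta-p)/(1-p)$. The zero guess leads to the first solution. Every strictly positive guess leads to the second.

One might expect positive guesses always to behave in this way. Adding ambiguity shows otherwise.

**Example 2** (A cycle)**.** The shocks are $s_k$ and $t_k$, for $k$ in $\{0,1,\dots,\infty\}$, with $s_k\to s_\infty$ and $t_k\to t_\infty$. Consumption is $1-\beta$ at $t_0$ and zero elsewhere. States $t_0$ and $t_\infty$ are absorbing, and any other $t_k$ moves to $t_{k-1}$. State $s_k$ moves to $t_0$ with probability $1-\beta^2$. The remaining probability is divided between $s_{k+1}$ and $t_k$ in unknown proportions. The agent takes the harmonic mean under the worst division:
$$(M^*v)(s_k)=\left(\frac{\beta^2}{\min\{v(s_{k+1}),v(t_k)\}}+\frac{1-\beta^2}{v(t_0)}\right)^{-1}.$$

Start from a constant $a$ in $(0,1]$, and let $v_n=T^na$ and $b_n=1-\beta^n(1-a)$. Then $v_n(t_k)$ equals $\beta^na$ for $n\le k$ and $\beta^kb_{n-k}$ for $n\ge k$. Unrolling the recursion for $1/v_n$ gives
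$$\frac1{v_n(s_0)}=\max_{0\le k<n}\left\{\frac{\beta^{k+1}}{v_{n-k-1}(t_k)}+\frac{1-\beta^2}{\beta}\sum_{j=0}^k\frac{\beta^j}{b_{n-1-j}}\right\}.$$
The first term is $\beta/b_{n-2k-1}$ if $n\ge 2k+1$, and $\beta^{2k+2-n}/a$ otherwise. It is largest for $k$ within one unit of $n/2$. The second term increases with $k$, and it tends to $(1+\beta)/\beta$ uniformly over $k\ge n/2-1$. Therefore
$$\frac1{v_{2n+1}(s_0)}\to\frac{1+\beta}\beta+\frac\beta a,\qquad
\frac1{v_{2n}(s_0)}\to\frac{1+\beta}\beta+\frac{\beta}{\min\{1-\beta+\beta a,\ a/\beta\}}.$$

For $a=1$ the limits agree and give the greatest fixed point. For every $a$ in $(0,1)$ they differ. If $\beta=a=1/2$, the iterates at $s_0$ asymptotically alternate between $1/4$ and $3/11$, while the greatest fixed point equals $2/7$.

If the division of probability is known to be even, the equation still has several solutions. By Proposition 2 below, however, every positive constant guess then leads to the greatest one.

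## 3. Recursive program

We use the framework of Bloise and Vailakis [6], without convexity and with weaker continuity requirements.

3.1. **Notation.** For a metric space $S$, let $\mathcal M^+(S)$ be the set of bounded non-negative Borel functions, and let $\mathcal U^+(S)$ consist of the upper semicontinuous ones. Numbers are identified with constant functions. Products and powers of functions and vectors are taken pointwise.

3.2. **Technology.** Shocks lie in a compact metric space $Z$ and endogenous states in a metric space $X$. The feasible correspondence $G:X\times Z\twoheadrightarrow X$ is upper hemicontinuous, with non-empty compact values. The return $c(x,y,z)$ is defined for $y$ in $G(x,z)$, is upper semicontinuous, and takes values in $[0,\kappa]$.

The program is *convex* if $X$ is a closed convex subset of a Banach space and, for each $z$, the graph of $G(\cdot,z)$ is convex and $c(\cdot,\cdot,z)$ is concave. We do not assume this.

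3.3. **Preferences.** The *aggregator* $W:\mathbb R^+\times\mathbb R^+\to\mathbb R^+$ is continuous, weakly increasing, and concave in its second argument. It satisfies $W(c,0)>0$ for $c>0$, and each $c$ admits some $v$ with $W(c,v)<v$. In particular,
$$W(c,\lambda v)\ge\lambda W(c,v)+(1-\lambda)W(c,0)\quad\text{for }\lambda\in[0,1].\tag{C}$$

A *root* is a solution of $v=W(0,v)$, that is, a stationary utility value of zero consumption. There is a largest root $\eta$, and $W(0,v)<v$ for $v>\eta$. For the additive aggregator, and for the Epstein–Zin aggregator with elasticity of substitution above one, the only root is zero.

The *certainty equivalent* $M^*:\mathcal M^+(Z)\to\mathcal M^+(Z)$ is monotone and leaves constants unchanged. It is extended by $(Mv)(y,z)=(M^*v(y,\cdot))(z)$. The next two assumptions are maintained throughout.

**Assumption 1** (Subhomogeneity)**.** *$M^*(\lambda f)\ge\lambda M^*f$ for all $f$ in $\mathcal M^+(Z)$ and $\lambda$ in $(0,1)$.*

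**Assumption 2** (Upper semicontinuity)**.** *$M$ maps $\mathcal U^+(X\times Z)$ into itself, and $M^*f_n\downarrow M^*f$ pointwise whenever $f_n\downarrow f$ pointwise in $\mathcal U^+(Z)$.*

Assumption 2 follows from Assumptions 2, 4 and 5 of [6], because upper semicontinuous functions are decreasing limits of continuous ones.

3.4. **Bellman operator.** For $v$ in $\mathcal M^+(X\times Z)$, let
$$(Tv)(x,z)=\sup_{y\in G(x,z)}W\big(c(x,y,z),(Mv)(y,z)\big).$$
A maximizer is called *greedy* for $v$ at $(x,z)$. The operator is monotone, and $T(\lambda v)\ge\lambda Tv$ for $\lambda$ in $[0,1]$.

The letter $K$ will denote a constant with $W(\kappa,K)<K$. By (C), every larger constant has the same property. The following facts are essentially Lemmas 2 and 6 of [6].

**Lemma 1** (Greatest fixed point)**.** *$T$ maps $\mathcal U^+(X\times Z)$ into itself, and every function in this set has a greedy choice at every state. The orbit $T^nK$ decreases to a function $\bar v$ in $\mathcal U^+(X\times Z)$, which is the greatest fixed point of $T$ in $\mathcal M^+(X\times Z)$.*

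## 4. Convergence

Our additional hypothesis restricts only the certainty equivalent.

**Assumption 3** (Bounded relative risk aversion)**.** *For every $K>0$ and every $\ell$ in $(0,1)$, there is $\gamma>0$ with the following property. Given $z$ in $Z$ and $f\le K$ in $\mathcal M^+(Z)$, there is a probability measure $q$ on $Z$ such that, for all measurable $\rho:Z\to[\ell,1]$,*
$$(M^*(\rho f))(z)\ \ge\ \left(\int\rho^{-\gamma}\,dq\right)^{-1/\gamma}(M^*f)(z).\tag{B}$$

Here $f$ is a prospect, and $\rho$ is the fraction of it that the agent retains. The factor on the right is the certainty equivalent of $\rho$ under beliefs $q$ and relative risk aversion $1+\gamma$. The beliefs may depend on the prospect, but not on $\rho$.

**Lemma 2** (Expected utility)**.** *Let $Q$ be a Feller transition on $Z$. Let $\phi$ be twice continuously differentiable on $(0,\infty)$, with $\phi'>0$, and set $\phi(0)=\phi(0+)\ge-\infty$. If $-u\phi''(u)/\phi'(u)$ is weakly increasing and bounded below, then*
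$$(M^*f)(z)=\phi^{-1}\left(\int\phi(f)\,dQ(z)\right)$$
*satisfies Assumptions 1–3.*

Increasing relative risk aversion is the condition that Marinacci and Montrucchio [16] use to obtain subhomogeneity. For a risk-averse agent in their class, Assumption 3 is therefore no additional restriction.

**Remark 1** (Smooth ambiguity)**.** Inequality (B) remains true when $\gamma$ is raised. Assumption 3 is therefore inherited by a power mean of finitely many certainty equivalents that satisfy it: take a common $\gamma$ and mix the measures $q$. This covers the smooth ambiguity model of Klibanoff et al. [13] with power functions and finitely many priors.

We first dispose of aggregators with a positive root. A classical concavity argument (Krasnosel'skiĭ [14]) suffices for them, and Assumption 3 is not needed.

**Lemma 3** (Positive root)**.** *If $\eta>0$, then $T^n\eta$ and $T^nK$ converge uniformly to $\bar v$.*

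The difficulty lies in the case $\eta=0$, which includes the usual aggregators. The ratio of $T^na$ to $T^nK$ need not approach one uniformly, and we use a different estimate.

**Proposition 1** (Summable shortfall)**.** *Under Assumption 3, for every constant $a>\eta$ there is a constant $C$ such that, at every state,*
$$\sum_{n=0}^\infty\big(\bar v-T^na\big)^+\le C\,\bar v.$$
*The constant depends only on $W$, $M^*$, $a$ and $\kappa$.*

At any state, then, at most $C/\epsilon$ iterates fall below $(1-\epsilon)\bar v$. Together with the decreasing orbit of Lemma 1, this gives our first main result.

**Proposition 2** (Convergence)**.** *Under Assumption 3, let $v$ in $\mathcal U^+(X\times Z)$ be such that $\inf v$ is not a root. Then $T^nv$ converges pointwise to $\bar v$. If $y_n$ is greedy for $T^nv$ at a given state, every accumulation point of $(y_n)$ is greedy for $\bar v$ at that state.*

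For Epstein–Zin preferences with elasticity of substitution above one, a Feller transition and any coefficient of risk aversion, every guess bounded away from zero thus leads to $\bar v$.

**Remark 2** (Excluded guesses)**.** Some restriction on the infimum is necessary. If $c\equiv0$, a root below $\eta$ is a fixed point other than $\bar v$. The guess $\eta=0$ fails in Example 1. The remaining case, $\inf v=\eta>0$, is covered by Lemma 3.

Convergence also locates the other solutions of the Bellman equation.

**Proposition 3** (Uniqueness)**.** *Under Assumption 3, the infimum of every fixed point other than $\bar v$ is a root. If, in addition,*
$$\inf_{(x,z)}\ \max_{y\in G(x,z)}c(x,y,z)>0,\tag{F}$$
*then $\bar v$ is the only fixed point, and every orbit in $\mathcal U^+(X\times Z)$ converges to it pointwise.*

Condition (F) requires that some fixed positive return be always available. The agent remains free to consume nothing, and the technology may involve indivisibilities or fixed costs. Assumption 3 here does the work that convexity does in [6], and it cannot be omitted.

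**Example 3** (A continuum of fixed points)**.** Keep the aggregator and the two shocks of Example 1, but let $(M^*f)(1)=f(1)$ and
$$(M^*f)(0)=\min\left\{\frac{f(0)}{\beta},\ \frac{f(0)+f(1)}2\right\}.$$
At shock $0$, allow the agent to retire irreversibly on a constant consumption $\delta>0$. Condition (F) holds. The value $v$ of an active agent at shock $0$ solves
$$v=\max\left\{\frac\delta{1-\beta},\ \min\Big\{v,\ \frac{\beta(v+1)}2\Big\}\right\}.$$
For small $\delta$, every $v$ between $\delta/(1-\beta)$ and $\beta/(2-\beta)$ is a solution.

## 5. A converse

Let $Z=\{1,\dots,d\}$ and $(M^*f)(z)=m(f)$, where $m:\mathbb R^d_+\to\mathbb R^+$ is continuous, weakly increasing and homogeneous of degree one, with $m(\mathbf 1)=1$. Assumptions 1 and 2 hold. So do Assumptions 1–5 of [6], for independent shocks with full support. For $\gamma>0$, define
$$F_\gamma(w)=m\big(w^{-1/\gamma}\big)^{-\gamma},\qquad w\in\mathbb R^d_{++}.$$

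We test all such certainty equivalents on one program. Its state is an endowment process $x=(x_h)$ with values in $[0,1]$, indexed by the non-empty finite words $h$ in the alphabet $Z$. These processes form a compact convex set $X$ under the norm $\sup_h2^{-|h|}|x_h|$, where $|h|$ is the length of $h$. The agent consumes the endowment:
$$c(x,y,z)=x_z,\qquad G(x,z)=\{(x_{zh})_h\}.$$
The aggregator is the jointly concave function
$$W^\circ(c,v)=\min\Big\{c+2v,\ \sqrt c+\frac v2\Big\},$$
whose only root is zero. We call this the *endowment program*. It is convex, and $c$ and $G$ are continuous.

**Proposition 4** (Characterization)**.** *For $m$ as above, the following are equivalent.*

(a) *Assumption 3 holds.*

(b) *For every aggregator and every technology, $T^nv$ converges pointwise to $\bar v$ for all $v$ in $\mathcal U^+(X\times Z)$ whose infimum is not a root.*

(c) *In the endowment program, $T^na$ has a pointwise limit for some constant $a$ in $(0,1/8]$.*

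(d) *$F_\gamma$ is concave for some $\gamma>0$.*

Condition (d) says that, on $\mathbb R^d_{++}$, the function $m$ is an upper envelope of functions $(\sum_ip_if_i^{-\gamma})^{-1/\gamma}$ with non-negative weights and a common exponent.

**Remark 3** (Order of risk aversion)**.** Under (d), one of these smooth functions touches $m$ from below at $\mathbf 1$. Hence, for every direction $\xi$,
$$m(\mathbf 1+t\xi)+m(\mathbf 1-t\xi)\ge2-O(t^2).$$
This excludes first-order risk aversion in the sense of Segal and Spivak [22]. Statement (c) therefore fails for the homogeneous versions of disappointment aversion (Gul [10]) and of maxmin expected utility with at least two priors (Gilboa and Schmeidler [9]). Differentiability does not rescue it, as is shown by
$$m(f)=\frac{f_1+f_2}2-\frac{|f_1-f_2|^{3/2}}{4(f_1+f_2)^{1/2}},$$
whose risk premium has order $3/2$.

The main step is to show that, when (d) fails, repeated use of $m$ approximates the minimum of two numbers. By a *finite tree* we mean a finite set of words, closed under prefixes, in which each node $h$ either is a leaf or has all $d$ children $h1,\dots,hd$. The empty word is $\varnothing$.

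**Lemma 4** (Compounding)**.** *Suppose that no $F_\gamma$ is concave, and let $\epsilon$ be in $(0,1)$. There exist $g$ in $\mathbb R^d_{++}$ with $m(g)=1$, a finite tree, and a partition of its leaves into two non-empty classes, with the following property. Let $\alpha$ be in $[1/4,1]$, and let positive numbers $\rho_h$ satisfy*
$$\rho_h\le m(g_1\rho_{h1},\dots,g_d\rho_{hd})$$
*at every internal node. If $\rho_h\le5$ at all leaves, and $\rho_h\le\alpha$ at all leaves of either one of the two classes, then $\rho_\varnothing\le\alpha+\epsilon$.*

The proof of Proposition 4 chains such trees together. They play the role of the states $s_k$ in Example 2.

## 6. Comments

Convergence of value iteration with recursive utility is usually obtained together with uniqueness.

- Marinacci and Montrucchio [16, 17] and Ren and Stachurski [21] use concavity-type properties with a condition at the boundary of the domain.
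- Bloise and Vailakis [6] use convexity and a feasible interior plan.
- Jaśkiewicz and Nowak [12] treat CES aggregators. Their standing hypothesis bounds the return away from zero, and they relax it in cases where a change of variables gives a contraction.
- Montrucchio and Stanca [19] allow unbounded consumption and multiple priors. They prove attractivity among processes comparable to a strictly positive consumption process, a class in which their solution is unique.
- Peng et al. [20] assume that every policy operator is globally stable.

Proposition 2 applies when the fixed point is not unique and individual policies have several values. In the work just listed, smooth and kinked certainty equivalents can often be treated alike. Proposition 4 shows that they behave differently once interiority is removed.

Regions of convergence in the presence of several fixed points are studied by Bertsekas [4] through classes of regular policies. There, independence of the terminal value is the definition of regularity. Here it is the conclusion, and we identify the preferences that guarantee it. Proposition 2 can also be read as a form of Streufert's [23] biconvergence, with the worst terminal value replaced by any constant above $\eta$.

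Becker and Rincón-Zapatero [3] argue for selecting the least solution of the Koopmans equation, while Bloise et al. [5] favor the greatest solution of the Bellman equation. Under Assumption 3, stability supports the latter choice. If $\eta=0$, adding an arbitrarily small positive constant to any guess sends its orbit to $\bar v$.

Some ingredients of the proofs are familiar. For expected utility, the measure $q$ tilts probabilities by continuation values, a device used for instance by Hansen and Scheinkman [11]. The last step in the proof of Proposition 1 is a drift argument of the kind found in Meyn and Tweedie [18]. The loss of value from gradual resolution of a lottery under non-expected utility, and under disappointment aversion in particular, is due to Dillenberger [7] and Artstein-Avidan and Dillenberger [2]. Lemma 4 obtains an extreme form of this effect from any failure of condition (d), including failures away from certainty.

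Our results have three limitations. Proposition 1 bounds the number of poor iterates but does not say when they occur, so it gives no stopping rule. Necessity is proved only for the certainty equivalents of section 5. Finally, the characterization concerns convergence for all aggregators. A particular aggregator may behave well without Assumption 3, as the additive one does when $m$ is the minimum.

## Appendix: Proofs

**Proof of Lemma 1.** For $v$ in $\mathcal U^+(X\times Z)$, the objective is upper semicontinuous by Assumption 2. The first two claims follow from Aliprantis and Border [1, Lemma 17.30]. Since $TK\le K$, the orbit $T^nK$ decreases to some $\bar v$ in $\mathcal U^+(X\times Z)$.

Fix $(x,z)$. By Assumption 2, the upper semicontinuous functions
$$J_n(y)=W\big(c(x,y,z),(MT^nK)(y,z)\big)$$
decrease on the compact set $G(x,z)$ to $J(y)=W(c(x,y,z),(M\bar v)(y,z))$. Hence $\max J_n\downarrow\max J$, which gives $T\bar v=\bar v$.

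Any fixed point $v$ satisfies $\sup v\le W(\kappa,\sup v)$. Thus $v\le K$, and so $v\le T^nK$ for all $n$. □

**Proof of Lemma 2.** For $v$ in $\mathcal U^+(X\times Z)$, the function $\phi(v)$ is a decreasing limit of bounded continuous functions. The integral of each of them against $Q(z)$ is continuous in $(y,z)$, because $Z$ is compact and $Q$ is Feller. Monotone convergence gives Assumption 2. Assumption 1 is the case of constant $\rho$ in Assumption 3, which we now prove.

Let $\psi(x)=\phi(e^x)$ and $I=(-\infty,\log K]$. The function $A=-\psi''/\psi'$ equals relative risk aversion minus one. It is weakly increasing, and $|A|\le B$ on $I$ for some $B>0$. Hence $\log\psi'$ is $B$-Lipschitz on $I$. Set
$$L=-\log\ell,\qquad\Lambda=e^{2BL},\qquad\gamma=10B\Lambda e^{\Lambda}.$$

*Step 1 (A pointwise inequality).* We claim that, for $y,\mu$ in $I$ and $s,t$ in $[0,L]$,
$$\frac{\psi'(\mu)}{\psi'(\mu-t)}\big(\psi(y-s)-\psi(\mu-t)\big)\ \ge\ \psi(y)-\psi(\mu)+\psi'(y)\,\frac{1-e^{\gamma(s-t)}}\gamma.\tag{1}$$
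Let $g(x)=\psi(x-t)\psi'(\mu)/\psi'(\mu-t)$ and $R=g'/\psi'$. Then $R(\mu)=1$ and, on $I$,
$$1/\Lambda\le R\le\Lambda,\qquad R'(x)=R(x)\big(A(x)-A(x-t)\big)\in[0,2B\Lambda].$$

Put $\Delta=R(y)-1$. Consider the interval of length $|\Delta|/(4B\Lambda)\le1/(4B)$ that starts at $y$ and points towards $\mu$. It lies between $y$ and $\mu$, and on it $|R-1|\ge|\Delta|/2$ and $\psi'\ge\psi'(y)/2$. Since $(R(x)-1)(x-\mu)\ge0$ on $I$,
$$\int_\mu^y\psi'(x)(R(x)-1)\,dx\ \ge\ \frac{\psi'(y)\Delta^2}{16B\Lambda}.$$

With $\sigma=s-t$, inequality (1) reads $N\ge(1-e^{\gamma\sigma})/\gamma$, where
$$N=\frac1{\psi'(y)}\left(g(y-\sigma)-g(y)+\int_\mu^y\psi'(x)(R(x)-1)\,dx\right).$$
Between $y$ and $y-\sigma$, we have $\psi'(y)/\Lambda\le g'\le\Lambda\psi'(y)$ and $|g''|\le B\Lambda\psi'(y)$.

If $\sigma\le-\Lambda/\gamma$, then $N\ge|\sigma|/\Lambda\ge1/\gamma$, which suffices. If $\sigma>-\Lambda/\gamma$, Taylor's formula gives
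$$N\ge-\sigma(1+\Delta)-\frac{B\Lambda}2\sigma^2+\frac{\Delta^2}{16B\Lambda}\ge-\sigma-5B\Lambda\sigma^2$$
and
$$\frac{1-e^{\gamma\sigma}}\gamma\le-\sigma-\frac{\gamma e^{-\Lambda}}2\sigma^2=-\sigma-5B\Lambda\sigma^2.$$
This proves (1).

If $\phi(0)$ is finite, then $\psi'(y)\le B(\psi(y)-\phi(0))$. In that case (1) extends to $y=-\infty$, with $\psi'(-\infty)=0$.

*Step 2 (Integration).* Inequality (B) is trivial if $(M^*f)(z)=0$. Otherwise, let $\mu=\log(M^*f)(z)$ and $y=\log f$. The function $\psi(y)$ is $Q(z)$-integrable, with integral $\psi(\mu)$. In particular, $f>0$ almost surely if $\phi(0)=-\infty$.

Since $|\psi'(y)-\psi'(\mu)|\le B|\psi(y)-\psi(\mu)|$, the function $\psi'(y)$ is integrable. Its integral is positive, because $f>0$ with positive probability. Let $q$ be the probability measure whose density with respect to $Q(z)$ is proportional to $\psi'(y)$.

Given $\rho$, take $s=-\log\rho$ and $t=\gamma^{-1}\log\int\rho^{-\gamma}dq$, which lies in $[0,L]$. The right side of (1) integrates to zero under $Q(z)$. Thus $\int\phi(\rho f)\,dQ(z)\ge\psi(\mu-t)$, which is (B). □

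**Proof of Lemma 3.** Since $T\eta\ge\eta$, we have $\eta\le T^n\eta\le\bar v\le T^nK\le K$. Define the continuous function
$$\Gamma(\lambda)=\min_{c\in[0,\kappa],\ u\in[\eta,K]}\frac{W(c,\max\{\eta,\lambda u\})}{W(c,u)},\qquad\lambda\in[0,1].$$
By (C), $\lambda\le\Gamma(\lambda)\le1$.

Suppose that the ratio equals $\lambda$ for some $\lambda$ in $(0,1)$. Then (C) forces $c=0$, $W(0,0)=0$ and $W(0,\lambda u)=\lambda W(0,u)$. By concavity, $W(0,\cdot)$ is linear on $[0,u]$. It fixes $\eta>0$, so it is the identity there. Thus $u$ is a root, so $u=\eta$ and the ratio is one, a contradiction. Hence $\Gamma(\lambda)>\lambda$ on $(0,1)$.

If $T^n\eta\ge\lambda T^nK$, then $MT^n\eta\ge\max\{\eta,\lambda MT^nK\}$, and so $T^{n+1}\eta\ge\Gamma(\lambda)T^{n+1}K$. The iterates of $\Gamma$ starting from $\eta/K$ increase to one, which proves the claim. □

**Proof of Proposition 1.** Take $K>a$ and $\ell=a/K$, and let $\gamma$ be given by Assumption 3. We have $T^na\ge\ell\,T^nK\ge\ell\bar v$. Define
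$$\rho_n=\min\{1,T^na/\bar v\},\qquad e_n=\rho_n^{-\gamma}-1,$$
with $\rho_n=1$ where $\bar v=0$. These are Borel functions, and $\ell\le\rho_n\le1$. Moreover, $e_0\le\ell^{-\gamma}$, and $e_0=0$ wherever $\bar v\le a$.

Consider a state $(x,z)$ with $u=\bar v(x,z)>0$. Choose $y$ greedy for $\bar v$, and write
$$c=c(x,y,z),\qquad f=\bar v(y,\cdot),\qquad\mu=(M^*f)(z),\qquad\omega=W(c,0)/K.$$
Then $u=W(c,\mu)$ and $0\le\omega<1$. Let $q$ be the measure that Assumption 3 assigns to $(z,f)$. None of these objects depends on $n$.

*Step 1 (Errors propagate linearly).* Let $\lambda=(1+\int e_n(y,\cdot)\,dq)^{-1/\gamma}$. Since $(T^na)(y,\cdot)\ge\rho_n(y,\cdot)f$, conditions (B) and (C), together with $u\le K$, give
$$(T^{n+1}a)(x,z)\ge W(c,\lambda\mu)\ge\lambda u+(1-\lambda)W(c,0)\ge\big((1-\omega)\lambda+\omega\big)u.$$
Thus $\rho_{n+1}(x,z)\ge(1-\omega)\lambda+\omega$. By convexity of $t\mapsto t^{-\gamma}$,
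$$e_{n+1}(x,z)\le(1-\omega)\int e_n(y,\cdot)\,dq.\tag{2}$$

*Step 2 (High value and low consumption require growth).* Since $W(0,t)<t$ on $[a,K]$, there are $\delta>0$ and $b>1$ such that $W(\delta,b^2t)<t$ on this interval. Suppose that $u>a$ and $c\le\delta$. Then $\mu>b^2u$.

The function $\rho=\min\{1,bu/f\}$, set equal to one where $f=0$, takes values in $[\ell,1]$ and satisfies $\rho f\le bu$. By (B),
$$bu\ge(M^*(\rho f))(z)\ge\left(\int\rho^{-\gamma}dq\right)^{-1/\gamma}b^2u.$$
Hence $b^\gamma\le\int\rho^{-\gamma}dq\le1+\ell^{-\gamma}q(f>bu)$, that is,
$$q(f>bu)\ge p,\qquad\text{where }p=\ell^\gamma(b^\gamma-1)>0.\tag{3}$$

*Step 3 (A bound on cumulative errors).* Choose $r>0$ with $pb^r\ge2$. Let $V(t)=\ell^{-\gamma}(t/a)^r$ for $t>a$, and $V(t)=0$ otherwise. Then $e_0\le V(\bar v)$. Set $C_0=2KV(K)/W(\delta,0)$, so that $C_0\ge2V(K)$. We have
$$(1-\omega)\left(C_0-\int V(f)\,dq\right)\le C_0-2V(u).\tag{4}$$
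Indeed, the second factor on the left is non-negative, and there are three cases.

- If $u\le a$, then $V(u)=0$.
- If $u>a$ and $c\le\delta$, then (3) gives $\int V(f)\,dq\ge pb^rV(u)\ge2V(u)$.
- If $c>\delta$, then $\omega C_0\ge2V(K)\ge2V(u)$.

Let $E_n=\sum_{k<n}e_k$. We show by induction that $E_n\le C_0-V(\bar v)$ everywhere. This is clear for $n=0$, and for all $n$ at states where $\bar v=0$. At any other state, (2), the induction hypothesis and (4) give
$$E_{n+1}(x,z)\le V(u)+(1-\omega)\int E_n(y,\cdot)\,dq\le C_0-V(u).$$
The induction proceeds state by state, so no measurable selection of $y$ or $q$ is needed.

Finally, $1-\rho_n\le e_n/\gamma$. The proposition follows with $C=C_0/\gamma$. □

**Proof of Proposition 2.** Let $a=\inf v$ and take $K>\sup v$. Then $T^na\le T^nv\le T^nK$. By Lemma 1, it suffices to show that $\liminf_nT^na\ge\bar v$. For $a>\eta$, this follows from Proposition 1.

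If $a<\eta$, the concave function $W(0,t)-t$ is positive at $a$, hence on $[a,\eta)$. The sequence defined by $a_0=a$ and $a_{k+1}=W(0,a_k)$ therefore increases to $\eta$. Since $T^ka\ge a_k$, we have $T^{n+k}a\ge(a_k/\eta)T^n\eta$. Apply Lemma 3 and let $k\to\infty$.

For the last claim, use the functions $J_k$ and $J$ from the proof of Lemma 1. For $n\ge k$, we have $(T^{n+1}v)(x,z)\le J_k(y_n)$. If $y$ is an accumulation point, upper semicontinuity yields $\bar v(x,z)\le J_k(y)$ for all $k$. Hence $\bar v(x,z)\le J(y)$. □

**Proof of Proposition 3.** A fixed point $v$ with infimum $a$ satisfies $v\ge T^na$ for all $n$. If $a$ is not a root, Proposition 2 gives $v=\bar v$.

Let $\delta>0$ be the infimum in (F). Define $b_0=0$ and $b_{k+1}=W(\delta,b_k)$. Then $T^k0\ge b_k$, and $b_k$ increases to a solution $b>0$ of $b=W(\delta,b)$.

If $\eta=0$, then $b_1>\eta$, and Proposition 2 gives $T^n0\to\bar v$. If $\eta>0$, then $b\ge\eta$, since otherwise (C) would give $W(\delta,b)>(b/\eta)W(\delta,\eta)\ge b$. As $T^{n+k}0\ge\min\{1,b_k/\eta\}T^n\eta$, Lemma 3 again gives $T^n0\to\bar v$.

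Every fixed point, and the $n$-th term of every orbit, lies between $T^n0$ and $T^nK$ for a large enough $K$. Both claims follow. □

**Proof of Lemma 4.** Take $\gamma\ge1$ with $2^{1/\gamma}\le1+\epsilon$. The function $F=F_\gamma$ is continuous, weakly increasing and homogeneous of degree one.

*Step 1 (A direction of strict convexity).* Since $F$ is not concave, some function $j(t)=F(w^0+t(w^1-w^0))$ on $[0,1]$ falls below its chord. For small $\nu_0>0$, the function $j(t)-\text{chord}(t)+\nu_0t(1-t)$ has a negative minimum, attained at an interior point. Let $w^*$ be the corresponding point of the segment. Define
$$g=\frac{(w^*)^{-1/\gamma}}{m((w^*)^{-1/\gamma})},\qquad\Phi(w)=\frac{F(w^*w)}{F(w^*)}=m\big(gw^{-1/\gamma}\big)^{-\gamma}.$$
With $\zeta=(w^1-w^0)/w^*$, minimality gives constants $b$ and $\nu_1>0$ such that $\Phi(\mathbf 1+t\zeta)\ge1+bt+\nu_1t^2$ for small $|t|$.

Divide by $1+bt$, and put $s=t/(1+bt)$ and $\xi=\zeta-b\mathbf 1$. By homogeneity, there are $\nu>0$ and $s_0>0$ such that $s_0\max_i|\xi_i|<1$ and
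$$\Phi(\mathbf 1+s\xi)\ge1+\nu s^2\quad\text{for }|s|\le s_0.\tag{5}$$

*Step 2 (The tree).* Let $\tau=20^{-\gamma}$, $\delta=\tau s_0$ and $\theta=1/(1+\nu\delta^2)$. Choose $N$ with $\theta^N\le\tau$. Starting from $\pi_\varnothing=1/2$, declare a node $h$ internal if $|h|<N$ and $\tau<\pi_h<1-\tau$. In that case set
$$\pi_{hi}=\pi_h+\delta\xi_i.$$
All labels lie in $(0,1)$. The first class consists of the leaves with $\pi_h\ge1/2$, and the second of the other leaves.

*Step 3 (The estimate).* Suppose that $\rho_h\le\alpha$ on the first class. We claim that, at every node,
$$\rho_h^{-\gamma}\ge r_h,\qquad\text{where }r_h=\theta^{|h|}\pi_h\alpha^{-\gamma}.$$
This is immediate at leaves of the first class. At leaves of the second class, either $\pi_h\le\tau$ or $|h|=N$, so $r_h\le\tau4^\gamma=5^{-\gamma}$. At an internal node, backward induction and (5) give
$$\rho_h^{-\gamma}\ge\Phi(r_{h1},\dots,r_{hd})=\theta r_h\,\Phi\Big(\mathbf 1+\frac\delta{\pi_h}\xi\Big)\ge r_h,$$
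because $\delta\le\delta/\pi_h\le s_0$. At the empty word, this yields $\rho_\varnothing\le2^{1/\gamma}\alpha\le\alpha+\epsilon$.

For the second class, replace $\pi_h$ by $1-\pi_h$ and use (5) with negative $s$. Neither class is empty, since otherwise $\rho\equiv5$ would contradict the estimate. □

**Proof of Proposition 4.** Proposition 2 shows that (a) implies (b), and (b) clearly implies (c).

Assume (d). For $f$ in $\mathbb R^d_{++}$, let $p$ be a supergradient of $F_\gamma$ at $w=f^{-\gamma}$. By monotonicity and homogeneity, $p\ge0$, $F_\gamma(w)=p\cdot w$, and $F_\gamma(w')\le p\cdot w'$ for all $w'$. Taking $w'=w\rho^{-\gamma}$ gives (B), with $q_i=p_iw_i/F_\gamma(w)$. If $f$ has zero coordinates, apply this to $f+\mathbf 1/n$ and take an accumulation point of the resulting measures. Thus (d) implies (a).

It remains to show that (c) fails when (d) does. We construct numbers $c_h$ in $[0,1]$ for all words $h$, including the empty word, and consider the state $x$ given by $x_{zh}=c_h$. We call $|h|$ the *date* of $h$. For every $z$, we have $(T^na)(x,z)=v^n_\varnothing$, where $v_h^n=a$ at date $n$ and
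$$v^n_h=W^\circ\big(c_h,m(v^n_{h1},\dots,v^n_{hd})\big)\quad\text{for }|h|<n.$$
For $a$ in $(0,1/8]$, all these values lie in $(0,2]$. The construction does not depend on $a$.

*Step 1 (Types of nodes).* We attach a *target* $u_h>0$ to nodes of four types.

- At a *halving* node, $c_h=u_h^2$ and every child has target $u_h/2$.
- At a *doubling* node, $c_h=0$ and every child has target $2u_h$.
- At a *lottery* node with vector $g$, where $m(g)=1$, we have $c_h=0$ and child $i$ has target $2g_iu_h$.
- At a *final* node, $u_h$ lies in $[1/2,2)$, and consumption equals one at $h$ and at all its descendants.

At nodes of the first three types,
$$W^\circ\big(c_h,m(u_{h1},\dots,u_{hd})\big)\ge u_h.\tag{6}$$
Fix a horizon $n$ and write $\rho_h=v^n_h/u_h$. For $|h|<n$, we have, at halving, doubling and lottery nodes respectively,
$$\rho_h\le u_h+\max_i\rho_{hi},\qquad\rho_h\le\max_i\rho_{hi},\qquad\rho_h=m(g_1\rho_{h1},\dots,g_d\rho_{hd}).\tag{7}$$
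In particular, a run of halving nodes that starts at $h$ adds at most $2u_h$ to the ratio. At a halving node, the other branch of $W^\circ$ also gives
$$v_h^n\le u_h+\tfrac12\max_iv^n_{hi}.\tag{8}$$

*Step 2 (The endowment).* Choose $\epsilon_k>0$ with $\sum_{k\ge1}\epsilon_k\le1/12$. Lemma 4 provides a tree and a vector for each $\epsilon_k$. We make its internal nodes lottery nodes with that vector. Choose $\delta_k$ in $(0,\epsilon_k]$ so small that all targets in this tree are at most $\epsilon_k$ whenever the initial target is at most $\delta_k$.

Stage $k$ starts with a finite set $S_k$ of nodes at a common date $t_k$, all with targets at most $\delta_k$. Initially, $S_1=\{\varnothing\}$ and $u_\varnothing=\delta_1$. Attach a copy of the $k$-th tree to each node of $S_k$. Choose a date $n_k$ such that, at all leaves $h$ of these copies,
$$2^{n_k-|h|}u_h\ge2.\tag{9}$$

From a leaf $h$ of the first class, use $i$ rounds of halving followed by $j$ rounds of doubling, where
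$$i+j=n_k-|h|\qquad\text{and}\qquad2^{j-i}u_h\in[1/2,2).$$
Such a choice exists. As $j$ runs from $0$ to $n_k-|h|$, the number $2^{j-i}u_h$ starts below $1/2$, is multiplied by four at each step, and ends at or above $2$. The nodes reached at date $n_k$ are final.

From a leaf of the second class, use halving nodes until a date $t_{k+1}>n_k$. The nodes reached form $S_{k+1}$. Take $t_{k+1}$ so large that their targets are at most $\delta_{k+1}$, and that each of the finitely many final nodes $h$ created so far satisfies
$$2-2^{1-(t_{k+1}-|h|)}\ge u_h.\tag{10}$$
Since $t_k\to\infty$, this defines $c_h$ in $[0,1]$ for every word.

*Step 3 (High iterates).* Let $n=t_{k+1}$, with $k$ so large that $\delta_{k+1}\le a$. Then $v_h^n\ge u_h$ on $S_{k+1}$. The same holds at the final nodes of stages $1,\dots,k$, by (10) and $W^\circ(1,v)=1+v/2$. Every path meets one of these nodes by date $n$. Backward induction with (6) gives
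$$v^{t_{k+1}}_\varnothing\ge u_\varnothing.$$

*Step 4 (Low iterates).* Let $n=n_k$. We first check that $\rho_h\le5$ at every leaf $h$ of every stage $j\le k$. The ratio is at most $4$ at final nodes, so (7) gives $\rho_h\le4+2\epsilon_j$ at leaves of the first class. At leaves of the second class, iterate (8) until date $n_j$ and use (9):
$$v^n_h\le\tfrac43u_h+2\cdot2^{-(n_j-|h|)}\le\tfrac73u_h.$$

The final nodes of stage $k$ lie at the terminal date, so their ratio is at most $2a\le1/4$. By (7), the ratio is at most $1/4+2\epsilon_k$ at the leaves of the first class of stage $k$. By Lemma 4, it is at most $1/4+3\epsilon_k$ on $S_k$.

Now suppose that $j<k$ and that the ratio is at most $\alpha$ on $S_{j+1}$, with $\alpha$ in $[1/4,1/2]$. By (7), it is at most $\alpha+2\epsilon_j$ at the leaves of the second class of stage $j$. By Lemma 4, it is at most $\alpha+3\epsilon_j$ on $S_j$. By induction,
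$$v^{n_k}_\varnothing\le\Big(\frac14+3\sum_{j\le k}\epsilon_j\Big)u_\varnothing\le\frac{u_\varnothing}2.$$

Steps 3 and 4 show that $(T^na)(x,z)$ has no limit, for any $a$ in $(0,1/8]$. □
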